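# Almost Periodic Feedback Strong Stackelberg Equilibrium in Almost Every Discounted Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite two-player discounted stochastic games in which the leader commits to a mixed action one period at a time and the follower breaks ties in her favor. Stationary equilibria of this kind need not exist. We ask whether time-dependent ones do. For each positive discount factor of the follower, and almost every choice of his rewards and of the transition probabilities, we prove that an exact, almost periodic equilibrium exists, whatever the leader's rewards and discount factor. In these games, the rules produced by Value Iteration with basic one-step solutions, read backwards, approach the set of equilibria along iterations of density one. Neither "almost" can be removed: a two-state game has no equilibrium, and a set of three-state games of positive measure has no eventually periodic one. The existence proof uses a non-Archimedean valuation of the real numbers to bound how often an orbit can meet a degenerate one-step game.

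**Key-words:** Stochastic games, Stackelberg equilibrium, Value Iteration, Valued fields

## 1 Introduction

Bucarey, Della Vecchia, Jean-Marie and Ordóñez [3] study a dynamic programming operator $T$ that solves a static Strong Stackelberg problem in each state of a stochastic game. Its fixed points give the *Fixed Point Equilibria* (FPE). They show that an FPE may fail to exist, and they close by asking whether a non-convergent iteration can still yield useful nonstationary strategies.

In their counterexample, the iterates of $T$ enter a cycle. Read backwards, that cycle is a periodic equilibrium, so only stationarity has failed. This paper examines how general that observation is.

### 1.1 Problem Statement

At each date, the leader (Player A) observes the state and announces a mixed action. The follower (Player B) chooses a best response and resolves ties in her favor. Both anticipate future play correctly, and the leader cannot bind her future announcements. Strategies may depend on the state and on the date.

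*Does such a game have an equilibrium? If it does, how far from stationary must the equilibrium be?*

One would like to take a limit of finite-horizon equilibria. However, a response that the leader cannot induce at any finite horizon may become available in the limit, through a tie, and give her a profitable deviation. Perturbing the game does not obviously help. The ties depend on continuation values, which move with the perturbation, and they must be controlled at infinitely many dates.

### 1.2 Related bibliography

Feedback Stackelberg strategies go back to Simaan and Cruz [18], and their strong version to Breton, Alj and Haurie [2]. The closest work is [3], which proves that an FPE exists in games with a myopic follower or leader-controlled transitions, and in zero-sum, team and acyclic games. It also studies commitment to a whole stationary strategy, a different problem pursued by Kudo and Akimoto [13].

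For pure commitments, Jeong and Lee [11] bound the error of Stackelberg Q-value iteration up to a residual term. For stopping games, Zhang and Zhou [21] show that a fixed tie-breaking rule can destroy existence, which they recover by relaxing or smoothing the follower's response. We keep the strong rule unchanged.

Zinkevich, Greenwald and Littman [22] proposed interpreting cycles of value iteration as equilibria, in simultaneous-move games. Eventual cycling is typical of piecewise contractions of an interval [15]. We show that it is not typical of $T$, in the sense that it fails with positive probability.

In static games, von Stengel and Zamir [20] proved that tie-breaking generically does not affect the leader's value; see also [4]. Theorem 2 gives an infinite-horizon counterpart.

Several tools are borrowed. Limits of finite-horizon equilibria are used in [7], and square kernels come from Shapley and Snow [17]. Extending a valuation to $\mathbb R$ to solve a real problem is Monsky's device [14], and Fakhruddin [6] studies orbits of generic algebraic maps by specialization. Prescribed dynamics were embedded in a discounted model by Boldrin and Montrucchio [1].

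### 1.3 Contribution

First, we prove that for generic follower's rewards and transitions on $n$ states, an orbit built from basic solutions meets at most $n-1$ degenerate one-step games, wherever it starts. This is done in Section 2.

Next, we deduce in Section 3 that such games have an almost periodic equilibrium, and we describe how Value Iteration approaches the equilibria. To our knowledge, this is the first existence result for this solution concept that covers a set of games of full measure. When the follower's discount factor is rational, it also covers a dense set of rational games.

Finally, Section 4 shows that "almost every" cannot be replaced by "every", nor "almost periodic" by "eventually periodic". Both examples work for all discount factors, provided the follower's is positive.

### 1.4 Notation and definitions

The states are $\mathcal S=\{0,\dots,d\}$, and $n=d+1$. State $s$ has finite action sets $\mathcal A_s,\mathcal B_s$, rewards $r_i^{ab}(s)$ for $i=A,B$, and transition probabilities $Q^{ab}(z|s)$. Throughout, $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$. For $\beta_B=0$, an FPE exists by [3, Theorem 5]. Lebesgue measure refers to the rewards and to the coordinates $Q^{ab}(j|s)$, $1\le j\le d$.

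**One-step games.** Value functions $v=(v_A,v_B)$ define in each state the matrices
$$M_i(s,v_i)^{ab}=r_i^{ab}(s)+\beta_i\sum_z Q^{ab}(z|s)\,v_i(z).$$
In a bimatrix game $(M_A,M_B)$, let $R(f)$ be the set of columns $b$ maximizing $(fM_B)_b$ against the mixed action $f$. A *Strong Stackelberg Equilibrium* (SSE) is a pair $(f,b)$ maximizing $(fM_A)_b$ subject to $b\in R(f)$.

An SSE is *basic* if $\#\operatorname{supp}f\le\#R(f)$. Counting active constraints shows that every vertex of the polytope $\{f:b\in R(f)\}$ satisfies this inequality. A basic SSE therefore exists, and it is found by solving one linear program per column with the simplex method.

**Plans.** A *rule* $\pi=(f,g)$ specifies a mixed action $f(s)$ and a column $g(s)$ in every state. Put
$$(T^\pi v)_i(s)=\big(f(s)M_i(s,v_i)\big)_{g(s)}.$$
The rule *solves $v$ at $s$* if $(f(s),g(s))$ is an SSE of $(M_A(s,v_A),M_B(s,v_B))$. If this holds in all states, $T^\pi v$ is the update $Tv$ of [3].

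A *plan* is a sequence of rules $\omega=(\pi_0,\pi_1,\dots)$. Plans form a compact space in the product topology, for which we fix a metric. Let $\sigma$ be the shift. The expected discounted rewards $V(\omega)$ depend continuously on $\omega$ and satisfy $V(\omega)=T^{\pi_0}V(\sigma\omega)$.

A plan is *almost periodic*, in Birkhoff's sense, if for each neighborhood of $\omega$ the dates $t$ at which $\sigma^t\omega$ lies in it form an infinite set with bounded gaps.

**Definition 1 (FSSE).** A plan $\omega$ is a *Feedback Strong Stackelberg Equilibrium* if $\pi_t$ solves $V(\sigma^{t+1}\omega)$ at $s$, for every $t\ge0$ and every $s$.

A constant FSSE is an FPE, up to the choice among responses that give both players identical payoffs.

**Value Iteration.** A *run* starts from any $v^0$ and sets $v^k=T^{\pi^k}v^{k-1}$, where $\pi^k$ solves $v^{k-1}$ in all states. The run is *basic* if all the SSE it uses are basic. Its *reversed plans* are
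$$\omega^k=(\pi^k,\pi^{k-1},\dots,\pi^1,\pi^1,\pi^1,\dots).$$

## 2 Kernels, Valuations and Orbits

In this section we replace the optimization in $T$ by polynomial equations that involve only the follower's data. We then construct an integer that never increases along their solutions and drops at each degeneracy.

### 2.1 Properties of one-step games

Let $M$ be a matrix over a field, let $I,J$ be nonempty sets of rows and columns, and let $E$ denote an all-ones matrix. If $\#I=\#J$, then, since $E$ has rank one,
$$\det(M_{IJ}-wE)=\det M_{IJ}-w\,K_{IJ}(M) \tag{1}$$
for a polynomial $K_{IJ}$. If $\#J=\#I+1$, let $\Delta_{IJ}(M)$ be the determinant of $M_{IJ}$ with a row of ones appended.

**Definition 2.** A field element $w$ is a *kernel value* of $M$ if (1) vanishes for some $I,J$. The symbol $\infty$ is a kernel value if some $K_{IJ}(M)$ vanishes. The matrix is *critical* if some $\Delta_{IJ}(M)$ vanishes.

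Adding a constant to all entries, or multiplying them by a nonzero constant, preserves criticality and transforms finite kernel values in the same way. Part b) of the next lemma is essentially in [20].

**Lemma 1.** Consider a real bimatrix game $(M_A,M_B)$.

a) The follower's payoff in a basic SSE is a kernel value of $M_B$.

b) If $M_B$ is not critical and $b\in R(f)$, there are mixed actions arbitrarily close to $f$ against which $b$ is the only best response.

c) If $M_B$ is not critical, every limit of SSE of games converging to $(M_A,M_B)$ is an SSE of $(M_A,M_B)$.

*Proof.* Write $M=M_B$. Given $f$, let $I=\operatorname{supp}f$ and let $w$ be the follower's best payoff. For every $J\subset R(f)$ we have $f_I(M_{IJ}-wE)=0$. Taking $\#J=\#I$ proves a). Taking $\#J=\#I+1$ shows that $M$ is critical whenever $\#R(f)>\#\operatorname{supp}f$.

For b), we may assume that there are at least two columns. Maximize $t$ over mixed actions $f'$, subject to $t\le(f'M)_b-(f'M)_{b'}$ for all $b'\ne b$. The maximum is nonnegative and is attained at a vertex $(f',t)$. If $t=0$, counting active constraints gives $\#R(f')>\#\operatorname{supp}f'$, which is excluded. Hence $t>0$, and the mixtures $(1-\varepsilon)f+\varepsilon f'$ have the required property.

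For c), the limit pair is feasible. By b), any other feasible pair is approximated by pairs that are feasible in all sufficiently close games. The optimality inequalities therefore pass to the limit. □

### 2.2 Admissible games

Consider an array $C=(C_s^j)$, where $0\le j\le d$ and each $C_s^j$ is an $\mathcal A_s\times\mathcal B_s$ matrix over a field $\mathbb F$. A *configuration* consists of a nonzero vector $u\in\mathbb F^{d+1}$ and, for each state $s$, a kernel value $w_s\in\mathbb F\cup\{\infty\}$ of
$$M_s=\sum_{j=0}^d u_jC_s^j .$$
Let $m$ be the number of distinct finite values among the $w_s$, and let $h$ be the number of states with $M_s$ critical.

**Lemma 2.** There is a nonzero polynomial $H$ with integer coefficients, depending only on the state and action sets, such that over any field, $H(C)\neq0$ implies that every configuration satisfies
$$n-m+h\le\#\operatorname{supp}u-1. \tag{2}$$

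*Proof.* Suppose first that $\mathbb F\supset\mathbb Q$ and that the entries of $C$ are algebraically independent. Let $N_s$ be the number of entries of $M_s$, and let $N=\sum_sN_s$. The finite $w_s$ generate a field $\mathbb F_0$ of transcendence degree at most $m$.

The following polynomials in the entries of a matrix are irreducible over $\mathbb F_0$:

- $\det(M_{IJ}-wE)$, for fixed $w\in\mathbb F_0$;
- $K_{IJ}$ for $\#I\ge2$, which is the determinant of the double differences $M^{ab}-M^{ab_0}-M^{a_0b}+M^{a_0b_0}$, with $a_0\in I$ and $b_0\in J$ fixed;
- $\Delta_{IJ}$, which is, up to sign, the determinant of the differences $M^{ab}-M^{ab_0}$.

Indeed, each is a generic determinant after an invertible affine change of variables. For $\#I=1$ we have $K_{IJ}=1$, which never vanishes.

Each listed polynomial is nonconstant and invariant up to sign under permutations of $I$ and of $J$. It therefore involves exactly the variables in $I\times J$. This rectangle is square for the first two types and not for the third. So a polynomial of the third type is never proportional to one of the others.

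Consequently, the transcendence degree of the entries of $M_s$ over $\mathbb F_0$ is at most $N_s-1$, and at most $N_s-2$ if $M_s$ is critical. Writing $M=(M_s)_s$, we get
$$\operatorname{trdeg}\mathbb Q(M)\le m+N-n-h. \tag{3}$$

We may assume that the configuration was scaled so that some $u_k=1$. Then $C^k=M-\sum_{j\ne k}u_jC^j$. Thus the $N(d+1)$ independent entries of $C$ lie in the field generated by $M$, the $Nd$ entries of the other $C^j$, and $\#\operatorname{supp}u-1$ further elements. Hence
$$N\le\operatorname{trdeg}\mathbb Q(M)+\#\operatorname{supp}u-1 .$$
Together with (3), this gives (2).

In general, a violation of (2) solves one of finitely many systems of integer polynomial equations and inequations in $C$, $u$ and the finite $w_s$. There is one system for each choice of the support of $u$, the vanishing determinants, and the pattern of equalities among the $w_s$.

Chevalley's theorem states that a finitely presented morphism of affine schemes maps constructible sets to constructible sets [19]. So the points of $\operatorname{Spec}\mathbb Z[C]$ over which some system is solvable in a field form a constructible set. By the first part, this set omits the generic point. It is therefore contained in the zero set of some $H\ne0$. □

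A *valuation* $|\cdot|_*$ of a field takes values in a totally ordered abelian group, written multiplicatively, with a zero adjoined. It is multiplicative, vanishes only at $0$, and satisfies $|x+y|_*\le\max(|x|_*,|y|_*)$, with equality when $|x|_*\neq|y|_*$. The ring $\{|x|_*\le1\}$ modulo the ideal $\{|x|_*<1\}$ is the *residue field*, and $\bar x$ denotes the class of $x$. Every valuation of a subfield of $\mathbb R$ extends to $\mathbb R$ [5, Section 3.1].

**Definition 3.** A game is *admissible* if there are a valuation of $\mathbb R$ and a real $\tau$ with $0<|\tau|_*<1$ such that the array
$$C_s^0=r_B(s),\qquad C_s^j=\tau^{-j}\beta_B\,Q(j|s)\quad(1\le j\le d) \tag{4}$$
has entries of valuation at most $1$ and satisfies $H(\bar C)\ne0$.

This condition does not involve $r_A$ or $\beta_A$.

**Lemma 3.** Fix $\beta_B$ and the state and action sets.

a) The game is admissible if the numbers $r_B^{ab}(s)$ and $\beta_BQ^{ab}(j|s)$, $j\ge1$, are algebraically independent over $\mathbb Q$. Thus the inadmissible pairs $(r_B,Q)$ lie in a countable union of algebraic hypersurfaces.

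b) If $\beta_B$ is rational, the admissible rational pairs $(r_B,Q)$ are dense.

*Proof.* For a), take $\tau$ transcendental over the field generated by these numbers. Then $\tau$ and the entries of $C$ are algebraically independent. Extend to $\mathbb R$ the $\tau$-adic valuation of $\mathbb Q(C)(\tau)$. Every nonzero element of $\mathbb Q(C)$, including $H(C)$, has valuation $1$.

For b), take an integer array $C^\circ$ with $H(C^\circ)\ne0$, and a prime $p$ not dividing $H(C^\circ)$. Use $\tau=p$ and an extension of the $p$-adic valuation. Consider the arrays $C^\circ+pZ$, where $Z$ is rational with denominators prime to $p$. They satisfy Definition 3 and are dense in the usual topology. Inverting (4) proves the claim, since the set of transition laws is the closure of its interior. □

### 2.3 Critical states along an orbit

For $v,v'\in\mathbb R^{\mathcal S}$, say that $v'$ *follows* $v$ if $v'(s)$ is a kernel value of $M_B(s,v)$ for every $s$. This relation is closed in the usual topology. By Lemma 1 a), it holds between the follower's successive values in a basic run. Let $h(v)$ be the number of states at which $M_B(s,v)$ is critical.

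**Theorem 1.** In an admissible game there is a function $\kappa:\mathbb R^{\mathcal S}\to\{0,\dots,d\}$ such that
$$\kappa(v')+h(v)\le\kappa(v)\quad\text{whenever $v'$ follows $v$.} \tag{5}$$

*Proof.* Associate with $v$ the vector
$$u_0=1,\qquad u_j=\tau^j\big(v(j)-v(0)\big)\quad(1\le j\le d).$$
Let $L\subset\{0,\dots,d\}$ be the set of indices at which $|u_j|_*$ is largest, and define
$$\kappa(v)=\#(L\setminus\{0\}).$$

Let $v'$ follow $v$, with associated $u'$ and $L'$. By (4),
$$M_B(s,v)-\beta_Bv(0)E=\sum_ju_jC_s^j=:M_s .$$
So $w_s=v'(s)-\beta_Bv(0)$ is a kernel value of $M_s$, and
$$u'_j=\tau^j(w_j-w_0)\qquad(1\le j\le d).$$

*Reduction to the residue field.* Choose $\lambda=u_k$ with $k\in L$. Let $\hat u_j$ and $\hat M_s$ be the residues of $u_j/\lambda$ and $M_s/\lambda$. Then $\operatorname{supp}\hat u=L$ and $\hat M_s=\sum_j\hat u_j\bar C_s^j$. Let $\hat w_s$ be the residue of $w_s/\lambda$ if $|w_s|_*\le|\lambda|_*$, and $\infty$ otherwise.

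For each $s$ there are $I,J$ with
$$\det\big((M_s/\lambda)_{IJ}\big)=(w_s/\lambda)\,K_{IJ}(M_s/\lambda).$$
If $\hat w_s$ is finite, this equation passes to the residue field. Otherwise it forces $|K_{IJ}(M_s/\lambda)|_*<1$. In both cases $\hat w_s$ is a kernel value of $\hat M_s$. Likewise, $\hat M_s$ is critical whenever $M_s$ is. We can therefore apply Lemma 2 to $\bar C$ and the configuration $(\hat u,\hat w)$.

Put
$$X=\{j\ge1:\hat w_j=\infty\text{ or }\hat w_j=\hat w_0\}.$$
Let $\delta=1$ if $\hat w_0$ is finite, and $\delta=0$ otherwise. There are at most $d-\#X+\delta$ distinct finite values among the $\hat w_s$. Hence (2) gives
$$\#X+1-\delta+h(v)\le\#L-1. \tag{6}$$

*The largest coordinates of $u'$.* For $j\ge1$ outside $X$,
$$|u'_j|_*=|\tau|_*^{\,j}\,\max(|\lambda|_*,|w_0|_*). \tag{7}$$
Indeed, if $\delta=0$ then $|w_0|_*>|\lambda|_*\ge|w_j|_*$. If $\delta=1$, then $w_j/\lambda$ and $w_0/\lambda$ have different residues.

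The values (7) are pairwise distinct, so at most one such $j$ belongs to $L'$. Thus $\kappa(v')\le\#X+1$. There are three cases.

- If $0\notin L$, then $\#L=\kappa(v)$, and (6) gives $\#X+1+h(v)\le\kappa(v)$.
- If $0\in L$ and $\delta=0$, then $\#L=\kappa(v)+1$, and (6) gives the same inequality.
- If $0\in L$ and $\delta=1$, then (6) gives $\#X+h(v)\le\kappa(v)$. Here $|w_0|_*\le|\lambda|_*=1$, so all the values (7) are smaller than $|u'_0|_*=1$. Hence $\kappa(v')\le\#X$.

In each case (5) follows. □

Summing (5) shows that an orbit meets at most $n-1$ critical matrices. This bound is attained when the data are algebraically independent and the follower has at least two actions in each of the states $1,\dots,d$. Equating two entries of one row in each of these states gives a nonsingular linear system in the $v(j)-v(0)$, and its solution has $h(v)=d$.

## 3 Existence Results for FSSE

Call an FSSE $\omega$ *regular* if none of the matrices $M_B(s,V_B(\sigma^{t+1}\omega))$ is critical. By Lemma 1 b), at any date and state of such an equilibrium, the leader can make the prescribed response the only best response at an arbitrarily small cost. Let $\mathcal E$ be the set of regular FSSE.

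**Theorem 2.** Let the game be admissible.

a) It has a regular, almost periodic FSSE.

b) For every basic run of Value Iteration, each limit point of $(\omega^k)$ satisfies Definition 1 at all but at most $n-1$ pairs $(t,s)$.

c) For every basic run,
$$\frac1K\sum_{k=1}^K\operatorname{dist}(\omega^k,\mathcal E)\longrightarrow0 .$$
Equivalently, the distance tends to $0$ along a set of iterations of density one.

*Proof.* Fix a basic run, and let $\Lambda$ be the set of limit points of $(\omega^k)$. It is nonempty and compact. Since $\sigma\omega^k=\omega^{k-1}$ for $k\ge2$, we have $\sigma\Lambda\subset\Lambda$. Each $T^\pi$ is a contraction of modulus $\beta=\max(\beta_A,\beta_B)$, so
$$\|V(\omega^k)-v^k\|_\infty\le\beta^k\|V(\omega^1)-v^0\|_\infty .$$

Let $\omega=(\pi_t)_t=\lim_i\omega^{k_i}$, and put $v_t=V(\sigma^t\omega)$. Then $\pi^{k_i-t}\to\pi_t$ and $v^{k_i-t}\to v_t$ for every $t$. Since the relation "follows" is closed, $v_{t,B}$ follows $v_{t+1,B}$. Theorem 1 gives, for every $K$,
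$$\sum_{t=0}^{K-1}h(v_{t+1,B})\le\kappa(v_{K,B})-\kappa(v_{0,B})\le d. \tag{8}$$
By Lemma 1 c), $\pi_t$ solves $v_{t+1}$ at every state where the follower's matrix is not critical. This proves b).

Let $Z$ be the closed set of plans $\omega\in\Lambda$ with $h(V_B(\sigma\omega))\ge1$. Let $\mu$ be any shift-invariant probability measure on $\Lambda$. Integrating (8) gives $K\mu(Z)\le d$ for all $K$, so $\mu(Z)=0$. Thus $\mu$-almost every plan has no shift in $Z$, and such a plan is a regular FSSE. We have shown that
$$\text{every invariant probability measure on $\Lambda$ is carried by $\mathcal E$.} \tag{9}$$

A continuous self-map of a nonempty compact metric space has a minimal closed invariant subset. All points of that subset are almost periodic, and it carries an invariant probability measure [8]. Applying this to $\sigma$ on $\Lambda$ and using (9) proves a).

For c), consider the measures $\frac1K\sum_{k\le K}\delta_{\omega^k}$. Each of their weak limits is shift-invariant and carried by $\Lambda$. By (9), it integrates the continuous function $\operatorname{dist}(\cdot,\mathcal E)$ to zero. The result follows by weak compactness. □

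Combining Theorem 2 with Lemma 3 gives the announced existence result.

**Corollary 1.** Fix the state and action sets and $\beta_B\in(0,1)$. For all $(r_B,Q)$ outside a meagre set of measure zero, the conclusions of Theorem 2 hold for every $r_A$ and every $\beta_A\in[0,1)$. If $\beta_B$ is rational, they also hold for a dense set of rational pairs $(r_B,Q)$.

## 4 Examples

### 4.1 Example 1: No FSSE exists

State $0$ is absorbing, with zero rewards. The rewards $(r_A,r_B)$ in state $1$ are given in Table 1. The pair $(a_1,b_1)$ keeps the game in state $1$, and every other pair sends it to state $0$.

| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | $(0,0)$ | $(0,0)$ | $(-1,-1)$ |
| $a_2$ | $(-1,1)$ | $(2,1)$ | $(-1,2)$ |

Table 1: Rewards in state 1 of Example 1.

**Theorem 3.** For all $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$, this game has no FSSE.

*Proof.* Suppose an FSSE exists. Let $x_t$ and $y_t$ be the values of A and B in state $1$ at date $t$; both sequences are bounded. If the leader plays $a_2$ with probability $p$, the three columns give
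$$\begin{aligned}
\text{to A:}&\quad (1-p)\beta_Ax_{t+1}-p,\qquad 2p,\qquad -1;\\
\text{to B:}&\quad p+(1-p)\beta_By_{t+1},\qquad p,\qquad 3p-1 .
\end{aligned}$$
Since $b_2$ is available, $y_t\ge0$ for all $t$. So $b_1$ is a best response to $p=0$, whence $x_t\ge\beta_Ax_{t+1}$ and therefore $x_t\ge0$. Column $b_2$ can be a best response only if $p\le1/2$. Hence $x_t\le\max(1,\beta_Ax_{t+1})$, and therefore $x_t\le1$.

If $y_{t+1}=0$, the only SSE is $p=1/2$ with $b_2$, and $y_t=1/2$. If $y_{t+1}>0$, column $b_2$ is never a best response. The only SSE is then $p=0$ with $b_1$, and $y_t=\beta_By_{t+1}$.

In both cases $y_t>0$, so the second case holds at every date. Then $y_0=\beta_B^ty_t\to0$, a contradiction. □

Only one history of states and actions reaches state $1$ at a given date. Allowing strategies to depend on past states and actions would therefore not restore existence.

### 4.2 Example 2: No periodic FSSE exists, on a set of positive measure

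A run *approaches a cycle* if, for some $q\ge1$, the sequence $(v^{kq+j})_k$ converges for every $j$.

**Theorem 4.** Fix $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$. There are finite action sets on three states, and a set of data $(r_A,r_B,Q)$ of positive Lebesgue measure, for which no run of Value Iteration approaches a cycle and no FSSE is eventually periodic.

The idea is to make the follower's relative values
$$y=\big(v_B(1)-v_B(0),\ v_B(2)-v_B(0)\big)$$
rotate around a circle. Write $|y|$ for the Euclidean norm. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/20,\infty)$. For $\varphi\in\mathbb T=\mathbb R/2\pi\mathbb Z$, let
$$\Phi_\varphi(y)=\chi(|y|)\,\frac{9+|y|}{10}\,\mathrm{Rot}_\varphi\frac{y}{|y|},$$
where $\mathrm{Rot}_\varphi$ is the rotation by $\varphi$. Put $Y=[-3/2,3/2]^2$ and $U_\varepsilon=\{y:\big||y|-1\big|\le2\varepsilon\}$.

We use two published results.

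**Persistence** [10, Theorem 4.1]. Let a compact submanifold without boundary be invariant under a smooth diffeomorphism defined near it. Suppose the derivative multiplies the lengths of tangent vectors by at least $b$, where $0<b\le1$, and has norm less than $b^4$ on an invariant normal bundle. Then there is a neighborhood $W$ such that every sufficiently $C^4$-close map has an invariant $C^4$ submanifold, $C^1$-close to the original one, which contains all periodic orbits lying in $W$.

**Herman's theorem** [9]. Consider a $C^1$ path of lifts of orientation-preserving $C^3$ circle diffeomorphisms. If the rotation numbers at its endpoints differ, then the rotation number is irrational on a set of parameters of positive measure.

**Lemma 4.** There is $\varepsilon\in(0,1/100)$ with the following property. If $(y,\varphi)\mapsto F_\varphi(y)$ is smooth and within $\varepsilon$ of $\Phi$ in $C^4(Y\times\mathbb T)$, then for a set of $\varphi$ of positive measure, $F_\varphi$ has no periodic orbit contained in $U_\varepsilon$.

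*Proof.* Near $|y|=1$, the map $(y,\varphi)\mapsto(\Phi_\varphi(y),\varphi)$ reads, in polar coordinates,
$$(\rho,\vartheta,\varphi)\mapsto\big((9+\rho)/10,\ \vartheta+\varphi,\ \varphi\big).$$
The torus $\rho=1$ is invariant, with normal contraction $1/10$. The tangent map is a shear with smallest singular value $b=(\sqrt5-1)/2$, and $b^4>1/10$.

For small $\varepsilon$, persistence gives a $C^4$ graph $\rho=\rho(\vartheta,\varphi)$ that is invariant under $(y,\varphi)\mapsto(F_\varphi(y),\varphi)$ and contains all periodic orbits in $U_\varepsilon\times\mathbb T$. On this graph $F_\varphi$ acts by
$$\vartheta\mapsto\vartheta+\varphi+e(\vartheta,\varphi),$$
where $e$ is doubly periodic, of class $C^4$, and $C^1$-small. For $\varphi\in[0,2\pi]$ these maps form a $C^1$ path of lifts of $C^3$ diffeomorphisms, whose endpoints differ by a full turn. Herman's theorem applies, and a circle map with irrational rotation number has no periodic point. □

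The next lemma, proved in Appendix A, realizes this dynamics by games. Here $\eta$ is a perturbation of all rewards and transition probabilities.

**Lemma 5.** Given $\beta_A,\beta_B$ and $\varepsilon\in(0,1/100)$, there are three-state games $\mathcal G_\varphi$, $\varphi\in\mathbb T$, with common action sets, a ball $\mathcal N$ of perturbations, and a smooth map $(y,\varphi,\eta)\mapsto F_{\varphi,\eta}(y)$, such that for every $\eta\in\mathcal N$:

a) $F_{\cdot,\eta}$ is within $\varepsilon$ of $\Phi$ in $C^4(Y\times\mathbb T)$;

b) in every run of Value Iteration for $\mathcal G_\varphi+\eta$, the relative values satisfy $y^k\in U_\varepsilon$ and $y^{k+1}=F_{\varphi,\eta}(y^k)$ for all large $k$.

*Proof of Theorem 4.* Take $\varepsilon$ from Lemma 4. Let $P$ be the set of $(\varphi,\eta)$ for which $F_{\varphi,\eta}$ has no periodic orbit in $U_\varepsilon$. Its complement is a countable union of closed sets, so $P$ is measurable. By Lemmas 4 and 5 a), its section at every $\eta$ has positive measure. By Fubini's theorem, its section at some $\varphi$ has positive measure.

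Consider the corresponding games $\mathcal G_\varphi+\eta$. By Lemma 5 b), a run approaching a cycle would produce a periodic orbit in $U_\varepsilon$, which is impossible. An eventually periodic FSSE has a periodic tail, and that tail, read backwards and repeated, is a periodic run. So no such FSSE exists. □

By Corollary 1, almost all of these games do have an almost periodic FSSE.

## 5 Conclusions and Further Work

Allowing strategies to depend on the date restores exact feedback strong Stackelberg equilibrium for almost every game, though not for all games. The equilibrium can be taken almost periodic, and on a set of games of positive measure it cannot be taken periodic.

Theorem 2 c) also gives a meaning to non-convergent Value Iteration: in an admissible game, most reversed plans of a basic run are close to exact equilibria. It gives no rate. Nor does it compare the leader's payoff with what she could obtain by committing to a whole strategy.

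Our genericity involves the transition probabilities as well as the follower's rewards. We do not know whether generic rewards suffice when the transition law is fixed, for instance when it is deterministic.

## A Analysis of Example 2

We prove Lemma 5. The follower's incentive constraints will force the leader to play a product of two binomial distributions. The follower's payoff is then a Bernstein polynomial of $\Phi_\varphi$.

### A.1 Data

For $\alpha\in\{0,\dots,\ell\}^2$, put
$$p_\alpha(y)=\prod_{j=1,2}\binom{\ell}{\alpha_j}\Big(\frac{2+y_j}4\Big)^{\alpha_j}\Big(\frac{2-y_j}4\Big)^{\ell-\alpha_j},\qquad c(\alpha)=\Phi_\varphi\Big(\frac{4\alpha}{\ell}-(2,2)\Big).$$
The coordinates of $c(\alpha)$ have absolute value at most $6/5$.

The Bernstein polynomials of a smooth function on a square converge uniformly to it, together with their derivatives [12]. Since $\Phi_\varphi=\mathrm{Rot}_\varphi\Phi_0$, we can fix $\ell$ so that $\sum_\alpha p_\alpha(y)c(\alpha)$ is within $\varepsilon/2$ of $\Phi$ in $C^4(Y\times\mathbb T)$.

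State $0$ has one action per player, zero rewards and a uniform transition. In states $1$ and $2$, the rows are the indices $\alpha$ and one more row $*$, with $c(*)=(1,1)$.

Table 2 lists the columns, together with a function $G(f,b,y)$ and the leader's expected reward. For $\alpha\ne0$, the index $j$ is the first with $\alpha_j>0$, and $e_j$ is the corresponding unit vector.

| Column $b$ | $G(f,b,y)$ | Reward of A |
|---|---|---|
| $b_0$ | $0$ | $1-f(0)-f(*)$ |
| $b_\alpha$, $\alpha\ne0$ | $\alpha_j(2-y_j)f(\alpha)-(\ell-\alpha_j+1)(2+y_j)f(\alpha-e_j)$ | $-1$ |
| $b_*$ | $100f(*)-90$ | $2$ |
| $b_{j,\pm}$, $j=1,2$ | $100f(*)-90\pm y_j-1/10$ | $-1$ |

Table 2: Columns in states 1 and 2 of Example 2.

For a pure row $a$, write $G=G_0^{ab}+G_1^{ab}y_1+G_2^{ab}y_2$. For a small $\theta>0$ and $i,j\in\{1,2\}$, set
$$r_B^{ab}(i)=c_i(a)+\theta\beta_BG_0^{ab},\qquad Q^{ab}(j|i)=\tfrac13+\theta G_j^{ab},$$
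with the remaining probability on state $0$. This defines $\mathcal G_\varphi$. In this game, the follower's one-step payoff in state $i$, minus his payoff in state $0$, is
$$\sum_af(a)c_i(a)+\theta\beta_B\,G(f,b,y). \tag{10}$$

### A.2 The one-step operator

We choose $\theta$ small, and then the radius of $\mathcal N$ much smaller. All rewards are then bounded by $3$, so every run eventually stays in the box $\|v_i\|_\infty\le4/(1-\beta_i)$, $i=A,B$.

Let $y'$ denote the updated relative values, and let $f$ be the commitment in state $i$. The following estimates hold uniformly on this box and in $\varphi$:

- $y'_i=\sum_af(a)c_i(a)+O(\theta+|\eta|)$;
- the leader's one-step payoffs are those of Table 2, up to a common constant and an error $O(\theta+|\eta|)$;
- the follower's payoff differences between columns, divided by $\theta\beta_B$, are those of $G$ up to $O(|\eta|/\theta)$.

The first estimate gives $y'\in Y$. From now on we may assume $y\in Y$.

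**Column $b_0$.** Ignore the errors at first. The constraint that $b_\alpha$ be no better than $b_0$ reads
$$f(\alpha)/p_\alpha(y)\le f(\alpha-e_j)/p_{\alpha-e_j}(y).$$
These constraints imply $f(\alpha)\le p_\alpha(y)f(0)/p_0(y)$ for all $\alpha$. Summing gives $f(0)\ge p_0(y)(1-f(*))$. The leader's reward is therefore at most $(1-p_0(y))(1-f(*))$.

Her unique optimal commitment inducing $b_0$ is thus $f(\alpha)=p_\alpha(y)$, $f(*)=0$. At this point the active constraints are those of the columns $b_\alpha$, together with $f(*)=0$ and $\sum_af(a)=1$. They determine $f$ and are as numerous as the variables. All other constraints are slack.

The optimum is therefore a nondegenerate vertex, and the objective strictly decreases along each edge leaving it. These strict conditions survive the errors above, uniformly on the compact set $Y\times\mathbb T$. In $\mathcal G_\varphi+\eta$, the best commitment inducing $b_0$ is consequently the solution of the corresponding perturbed linear system. It depends on $v$ only through $y$, and it is smooth in $(y,\varphi,\eta)$.

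Let $F_{\varphi,\eta}(y)$ be the value of $y'$ when both states use these commitments and $b_0$. By (10), $F_{\varphi,0}(y)=\sum_\alpha p_\alpha(y)c(\alpha)$. Shrinking $\mathcal N$ gives Lemma 5 a).

**Column $b_*$.** By the leader's rewards in Table 2, every SSE uses $b_*$ if $b_*$ is a best response to some commitment. Otherwise the unique SSE is the one just described. We need three facts, each of which holds with a margin that absorbs the errors.

i/ If $\|y\|_\infty\le1/20$, then $b_*$ is the only best response to row $*$, so it is used.

ii/ If $\|y\|_\infty\ge1/5$, then some $b_{j,\pm}$ strictly dominates $b_*$, so it is not used.

iii/ If $b_*$ is used in state $i$, comparison with $b_0$ gives $f(*)\ge0.89$. Then
$$y'_i\ge0.89-0.11\cdot\tfrac65-O(\theta+|\eta|)>\tfrac12 .$$

### A.3 Dynamics of the operator

Let $y\in Y$. If $b_*$ is used in some state, then $|y'|>1/2$ by iii/. Otherwise $|y|>1/20$ by i/, and $y'=F_{\varphi,\eta}(y)$ has norm at least $9/10-\varepsilon>1/2$.

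Every run therefore satisfies $|y^k|>1/2$, and hence $\|y^k\|_\infty>1/5$, for all large $k$. By ii/, $y^{k+1}=F_{\varphi,\eta}(y^k)$ from then on, so that
$$\big||y^{k+1}|-1\big|\le\tfrac1{10}\big||y^k|-1\big|+\varepsilon .$$
Hence $y^k\in U_\varepsilon$ for all large $k$. This proves Lemma 5 b). □
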